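\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tx}{T_{\mathbf{x}}}
\newcommand{\Txx}{T_{\mathbf{x}'}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Proper learning under a general source condition]{Proper learning under a general source condition over a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
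\maketitle

\begin{abstract}
A general source condition places the target of a regression problem in the range of $\phi(T)$, where $T$ is the unknown covariance operator. We ask whether the estimator can be required to satisfy such a condition as well. For eigenvalues of order $i^{-b}$ and all index functions covered by a finite qualification, we determine, up to constant factors, how many labelled and unlabelled observations are needed to reach a given accuracy from within a source set. Depending on $\phi$, the requirement is free, impossible, or polynomially expensive: along a sequence of accuracies $\varepsilon$, the sample size can rise from $O(\varepsilon^{-2-2/b})$ to $\varepsilon^{-4+o(1)}$. The last case never occurs under a H\"older condition. We also show that, after an arbitrarily small rotation of any distribution, a given estimator can satisfy a prescribed source condition only by being a linear combination of the inputs.
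\end{abstract}

\section{Introduction}
We consider least-square regression over a real separable Hilbert space $H$. Convergence rates for this problem are stated under a source condition, which asks that the target $w_H$ lie in
$$\Omega_{\phi,R}(T):=\{\phi(T)v:\ \|v\|\le R\},$$
where $T$ is the covariance operator of the inputs and $\phi$ is an index function. By a theorem of Math\'e and Hofmann \cite{MH}, every element of $H$ satisfies such a condition for some $\phi$ when $T$ is injective. Starting from this fact, Gupta and Sivananthan \cite{GS} obtained the optimal rates for every $\phi$ that is covered by the qualification of the method. If the eigenvalues $\mu_i$ of $T$ are of order $i^{-b}$, their result says that about $\lambda^{-1-1/b}\phi(\lambda)^{-2}$ observations give the prediction error $\varepsilon=\sqrt\lambda\,\phi(\lambda)$.

The estimator is also an element of $H$, so it has index functions of its own. Which ones can it have? In particular, can an accurate estimator be \emph{proper}, in the sense that it satisfies the source condition of the target with a somewhat larger radius? A proper estimator can itself serve as a target in the same model, as it does in resampling or distillation. Moreover, its error lies in a source set, so a bound on its prediction error, which can be checked on held-out data, also bounds its error in $H$. If $T$ is known, properness costs nothing, because one can project any estimate onto the source set. In learning, $T$ is unknown, and so is the source set.

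We show that the sample size needed to reach the error $\varepsilon=\sqrt\lambda\,\phi(\lambda)$ from within $\Omega_{\phi,L}(T)$, for any $L\ge2R$, is of the exact order
\begin{equation}\label{eq:intro}
\frac{1}{\lambda^{1+1/b}\phi(\lambda)^2}\;+\;\frac1{L^2}\sup_{\lambda\le t\le1}\ \frac{\phi(t)^2}{t^2}\sum_{i\ge t^{-1/(b-1)}}\frac{\mu_i}{\phi(\mu_i)^2}.
\end{equation}
The first term is the classical one and counts labels. The second is the price of properness, and it can be paid with unlabelled inputs. Theorem \ref{thm:main} is slightly more general, since the estimator may be given a different index function from the target.

Formula \eqref{eq:intro} has three regimes. If $\sum_i\mu_i/\phi(\mu_i)^2=\infty$, no sample size is enough. If the series converges and $\phi$ behaves like a power, the second term is harmless, although Tikhonov regularization with the usual parameter may still fail to be proper. For general $\phi$ there is a third regime, in which proper learning is possible but polynomially slower. In the worst case it loses the whole benefit of the eigenvalue decay. Finally, Theorem \ref{thm:span} explains the first regime without any condition on the spectrum or the index function: the only smooth vectors that an estimator can rely on are linear combinations of its inputs.

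\subsection{Related work}
Optimal rates under H\"older conditions are due to \cite{CD} for Tikhonov regularization and to \cite{BM} for general regularization. Products of operator monotone and Lipschitz index functions were treated in \cite{BPR,RS,LRRC}, and \cite{GS} removed this structural restriction. The first term of \eqref{eq:intro} comes from these works, with the lower bound in \cite{RS}. Errors in the norms between $L^2$ and $H$ are studied in \cite{BM,FS}; see \cite{WW} for recent results in interpolation norms under general source conditions. To our knowledge, none of this literature asks the estimator to belong to the source set.

The series $\sum_i\mu_i/\phi(\mu_i)^2$ is the classical trace criterion for a random element to lie in a Hilbert subspace \cite{Dr,LB}, and the corresponding borderline exponent appears for Sobolev kernels in \cite{KSW}. The second term of \eqref{eq:intro} arises because empirical eigenvectors have components along population eigenvectors with small eigenvalues. The influence of this effect on the prediction risk of spectral filters was recently analysed in \cite{KFBLW} for inputs with independent coordinates. We assume only bounded inputs, and our lower bound applies to all estimators. Known converses of the representer theorem characterize the penalties \cite{DS} or the invariance properties \cite{WKZ} that force an estimator into the span of the data. Theorem \ref{thm:span} assumes neither.

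The proofs borrow several standard ideas: the Sylvester equation of Davis and Kahan \cite{DK}, Fourier integrals for functions of operators \cite{AP} (compare the analytic calculus in \cite{LGSL}), Assouad's method \cite{Ts}, small rotations as in lower bounds for principal components \cite{Wa}, and the thinness of operator ranges \cite{FW}.

\subsection{Organization}
Section \ref{sec:prelim} describes the model, the estimator and the function $\Gamma$ that governs the price of properness. Section \ref{sec:main} contains the assumptions, the theorems and their proofs. The auxiliary lemmas are collected at its end.

\section{Preliminaries}\label{sec:prelim}
Let $H$ be infinite dimensional, and let $(x,y)$ have the law $\rho$ on $H\times\R$, with marginal $\rho_H$ on $H$. The data consist of $n$ pairs $(x_i,y_i)$ drawn from $\rho$ and $m\ge0$ further inputs drawn from $\rho_H$, all independent. An estimator is a Borel map from the data to $H$. The target $w_H$ is a minimizer of $\E(\ip wx-y)^2$ over $w\in H$.

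\subsection{The operator equation}
Put $T=\E[x\otimes x]$. The target solves $Tw_H=\E[yx]$, and the excess risk of $w$ is the square of the prediction error $\|T^{1/2}(w-w_H)\|$. For a list $\mathbf x$ of inputs, $\Tx$ is the average of $x_i\otimes x_i$ over the list. We write
$$\mathcal N(\lambda)=\tr\big(T(T+\lambda I)^{-1}\big),\qquad \|w\|_{(\lambda)}=\|(T+\lambda I)^{1/2}w\| .$$
The last norm dominates both $\|T^{1/2}w\|$ and $\sqrt\lambda\,\|w\|$.

\subsection{Regularization family}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $0<\lambda\le1$ and integers $p\ge0$, let
$$F_p(t)=(\lambda/t)^p\,\chi(t/\lambda),\qquad g_\lambda(t)=\chi(t/\lambda)/t,$$
both being zero at $t=0$. Thus $g_\lambda$ is a smoothed spectral cut-off. Let $\mathbf x$ consist of the first $n_1=\lfloor n/2\rfloor$ inputs and $\mathbf x'$ of the other $n_2=n+m-n_1$ inputs. Our estimator has two stages:
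\begin{equation}\label{eq:est}
v=g_\lambda(\Tx)\,\frac1{n_1}\sum_{i\le n_1}y_ix_i,\qquad \hat w^\lambda=F_0(\Txx)\,v .
\end{equation}
The second stage uses no labels.

\subsection{Smoothness condition}
An index function is a continuous non-decreasing function on $[0,1]$ that vanishes exactly at $0$. Suppose that $T$ has the orthonormal eigenbasis $(e_i)$ with eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots>0$. For an index function $\psi$, put
$$\|w\|_\psi^2=\sum_i\frac{\ip w{e_i}^2}{\psi(\mu_i)^2}\in[0,\infty],\qquad\text{so that}\qquad \Omega_{\psi,L}(T)=\{w:\|w\|_\psi\le L\}.$$
This norm depends on $\rho_H$. We use $\phi$ for the index function of the target and $\psi$ for the one required of the estimator. Define
$$\Gamma(t)=\int_0^\infty\min\{t,\tau(s)\}\,ds,\qquad\text{where}\quad \tau(s)=\sum_{i:\ \psi(\mu_i)^{-2}>s}\mu_i .$$
The function $\Gamma$ is non-decreasing. Every $\tau(s)$ is one of the tail sums $\tau_k=\sum_{i\ge k}\mu_i$, so $\min\{\tau_k,\tau(s)\}$ is the sum of the $\mu_i$ over the intersection of two tails. Hence
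\begin{equation}\label{eq:Gamma}
\Gamma(\tau_k)=\sum_{i\ge k}\frac{\mu_i}{\psi(\mu_i)^2},\qquad\text{and also}\qquad \Gamma(at)\le a\,\Gamma(t)\quad(a\ge1).
\end{equation}
In particular, $\Gamma$ is bounded if $\E\|x\|_\psi^2=\sum_i\mu_i/\psi(\mu_i)^2$ is finite, and $\Gamma=\infty$ on $(0,\infty)$ otherwise.

\section{Main results}\label{sec:main}
We fix a sequence $(\mu_i)$, index functions $\phi$ and $\psi$, numbers $R,\sigma>0$, and a confidence parameter $0<\eta\le1/4$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on these objects and on $\chi$, and on nothing else.

\begin{assumption}\label{as:1}
The support of $\rho_H$ is a compact subset of the unit ball, and $T$ is injective with eigenvalues $(\mu_i)$. Here $\mu_i\asymp i^{-b}$ for some $b>1$, and $\sum_i\mu_i\le1/48$.
\end{assumption}

The bound on the trace is used only in the lower bound, where we need some room between the typical and the largest norm of an input. The decay of the eigenvalues gives $\tau_k\asymp k^{1-b}$. Together with \eqref{eq:Gamma}, it also gives, for $0<t\le1$,
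\begin{equation}\label{eq:decay}
\mathcal N(t)\asymp t^{-1/b},\qquad \sum_{\mu_i\le t}\mu_i\asymp t^{1-1/b},\qquad \Gamma(t)\asymp\sum_{i\ge t^{-1/(b-1)}}\frac{\mu_i}{\psi(\mu_i)^2}.
\end{equation}

\begin{assumption}\label{as:2}
The target exists and lies in $\Omega_{\phi,R}(T)$, and $\E[(y-\ip{w_H}x)^2\mid x]\le\sigma^2$ almost surely.
\end{assumption}

\begin{assumption}\label{as:3}
We have $\phi\le\psi$, and $\phi(2t)\lesssim\phi(t)$, $\psi(2t)\lesssim\psi(t)$ for $0<t\le1/2$.
\end{assumption}

The noise condition is weaker than the Bernstein condition of \cite{GS}, and the regression function need not be linear. The doubling condition on $\phi$ is equivalent to $\phi(s)/\phi(t)\lesssim(s/t)^\nu$ for some $\nu$ and all $t\le s$. This is the requirement in \cite{GS} that a finite qualification cover $\phi$.

\begin{definition}
An estimator $\hat w$ is an \emph{$(\varepsilon,L)$-learner} if, for every $\rho$ satisfying Assumptions \ref{as:1} and \ref{as:2}, with probability at least $1-\eta$,
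$$\|T^{1/2}(\hat w-w_H)\|\le\varepsilon\qquad\text{and}\qquad \hat w\in\Omega_{\psi,L}(T).$$
\end{definition}

A learner may use all of the fixed objects, including the eigenvalues. It does not know the eigenvectors.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1}--\ref{as:3} there are constants $c,c',C,\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$, $\varepsilon=\sqrt\lambda\,\phi(\lambda)$ and $L\ge2R$, and put
$$n_*(\lambda)=\frac1{\lambda^{1+1/b}\phi(\lambda)^2},\qquad D(\lambda)=\sup_{\lambda\le t\le1}\frac{\phi(t)^2\,\Gamma(t)}{t^2}\in(0,\infty].$$
\begin{enumerate}
\item If $n\ge Cn_*(\lambda)$ and $n+m\ge CD(\lambda)/L^2$, then the estimator \eqref{eq:est} with parameter $c'\lambda$ is an $(\varepsilon,L)$-learner. On the same event its error in $H$ is at most $C\phi(\lambda)$.
\item If an $(\varepsilon,L)$-learner exists, then $n\ge cn_*(\lambda)$ and $n+m\ge cD(\lambda)/L^2$. This remains true if the noise is known to be $N(0,\sigma^2)$ and independent of $x$.
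\end{enumerate}
\end{theorem}

\subsection{Proof of part (1) of Theorem \ref{thm:main}}
We may assume that $\Gamma$ is finite. We will find constants $K,C_0\ge1$ such that, whenever
\begin{equation}\label{eq:sizes}
n_1\ge Kn_*(\lambda),\qquad n_2\ge K\max\{n_*(\lambda),D(\lambda)/L^2\},
\end{equation}
we have, with probability at least $1-\eta$,
\begin{equation}\label{eq:goal}
\|\hat w^\lambda-w_H\|_{(\lambda)}\le C_0\sqrt\lambda\,\phi(\lambda),\qquad\|\hat w^\lambda\|_\psi\le L .
\end{equation}
The theorem follows by applying this to $\lambda/C_0^2$. Indeed, $n_*(\lambda/C_0^2)\lesssim n_*(\lambda)$ by Assumption \ref{as:3}, and $D(\lambda/a)\le a^2D(\lambda)$ for $a\ge1$ because $\phi$ and $\Gamma$ are non-decreasing.

In this proof the implicit constants do not depend on $K$. Put $\gamma=\phi(\lambda)/\sqrt K$. By \eqref{eq:decay} and \eqref{eq:sizes},
\begin{equation}\label{eq:gamma}
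\frac1{n_k\lambda}\lesssim\frac{\mathcal N(\lambda)}{n_k\lambda}\lesssim\gamma^2,\qquad k=1,2 .
\end{equation}
For large $K$, the conclusions of Lemma \ref{lem:event} therefore fail with probability at most $\eta/8$ for each of the two samples. We will apply Markov's inequality six times, each time with failure probability $\eta/8$, and we work on the intersection of the eight good events.

\medskip\noindent
\textit{The first stage.} Let $\zeta=n_1^{-1}\sum_{i\le n_1}(y_i-\ip{w_H}{x_i})x_i$, so that $v=F_0(\Tx)w_H+g_\lambda(\Tx)\zeta$. The summands of $\zeta$ are centred, and hence $\E\|(T+\lambda I)^{-1/2}\zeta\|^2\le\sigma^2\mathcal N(\lambda)/n_1$. Lemmas \ref{lem:event} and \ref{lem:calc} and \eqref{eq:gamma} give
$$\|g_\lambda(\Tx)\zeta\|_{(\lambda)}\lesssim\sqrt\lambda\,\gamma,\qquad\|(F_0(\Tx)-F_0(T))w_H\|\lesssim\gamma .$$
The source condition gives $\|(I-F_0(T))w_H\|\le R\phi(\lambda)$. Using Lemma \ref{lem:event} once more, we get
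\begin{equation}\label{eq:stage1}
\|v-F_0(T)w_H\|\lesssim\gamma,\qquad\|v-w_H\|_{(\lambda)}\lesssim\sqrt\lambda\,\phi(\lambda).
\end{equation}
In particular, $\|v-w_H\|\lesssim\phi(\lambda)$ and $\|v\|\lesssim1$.

\medskip\noindent
\textit{The second stage.} From now on we condition on the first sample, so $v$ is fixed. Lemma \ref{lem:calc} gives $\|\hat w^\lambda-F_0(T)v\|\lesssim\gamma$, and thus
\begin{equation}\label{eq:stage2}
\|\hat w^\lambda-F_0(T)^2w_H\|\lesssim\gamma .
\end{equation}
By \eqref{eq:stage1} and \eqref{eq:stage2}, $\|v-\hat w^\lambda\|\lesssim\phi(\lambda)$. Since $v-\hat w^\lambda=(I-F_0(\Txx))v$, Lemma \ref{lem:event} gives $\|v-\hat w^\lambda\|_{(\lambda)}\lesssim\sqrt\lambda\,\phi(\lambda)$. With \eqref{eq:stage1}, this proves the first inequality in \eqref{eq:goal}.

For the second, let $Q$ be the projection onto the eigenvectors of $T$ with $\mu_i\le\lambda/4$. Then
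$$\|\hat w^\lambda\|_\psi\le\underbrace{\|(I-Q)\hat w^\lambda\|_\psi}_{\textit{Term-1}}+\underbrace{\|Q\hat w^\lambda\|_\psi}_{\textit{Term-2}} .$$

\noindent
\textit{Estimation of Term-1.} By \eqref{eq:stage2} and Assumption \ref{as:3},
$$\|(I-Q)\hat w^\lambda\|_\psi\le\|w_H\|_\psi+\frac{\|\hat w^\lambda-F_0(T)^2w_H\|}{\psi(\lambda/4)}\le R+O(K^{-1/2}).$$

\noindent
\textit{Estimation of Term-2.} Put $\Delta=\Txx-T$. For $\mu_i\le\lambda/4$, the geometric series gives
$$F_0(t)=(t-\mu_i)\sum_{p\ge1}\mu_i^{p-1}\lambda^{-p}F_p(t)$$
uniformly on $[0,1]$, both sides being zero for $t\le\lambda/2$. Since $(\Txx-\mu_iI)e_i=\Delta e_i$, it follows that
$$\ip{\hat w^\lambda}{e_i}=\sum_{p\ge1}\mu_i^{p-1}\lambda^{-p}\,\ip{\Delta F_p(\Txx)v}{e_i}.$$
Therefore $\|Q\hat w^\lambda\|_\psi\le Y_1+XY_2$, where
\begin{gather*}
Y_1=\frac1\lambda\sum_{p\ge1}4^{1-p}\|\Delta F_p(T)v\|_\psi,\qquad
Y_2=\frac1\lambda\sum_{p\ge1}4^{1-p}\|(F_p(\Txx)-F_p(T))v\|,\\
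X^2=\sum_{\mu_i\le\lambda/4}\frac{\|\Delta e_i\|^2}{\psi(\mu_i)^2}.
\end{gather*}
For fixed $h$ we have $\E\ip{\Delta h}{e_i}^2\le n_2^{-1}\E[\ip x{e_i}^2\ip xh^2]$. So Lemma \ref{lem:mixed} gives $\E\|\Delta h\|_\psi^2\le2\ip{\Gamma(T)h}h/n_2$. Moreover, $F_p(t)/\lambda$ vanishes for $t\le\lambda/2$ and is at most $2^{p-1}/t$. By Minkowski's inequality,
$$\E Y_1^2\lesssim\frac1{n_2}\sum_{\mu_i\ge\lambda/2}\frac{\Gamma(\mu_i)}{\mu_i^2}\ip v{e_i}^2
\lesssim\frac1{n_2}\Big(R^2D(\lambda/2)+\frac{\Gamma(\lambda)}{\lambda^2}\|v-w_H\|^2\Big)\lesssim\frac{D(\lambda)}{n_2},$$
where we used that $\Gamma(t)/t^2$ is non-increasing. Next, $\E\|\Delta e_i\|^2\le\mu_i/n_2$, so \eqref{eq:Gamma} and \eqref{eq:decay} give
$$\E X^2\le\frac1{n_2}\,\Gamma\Big(\sum_{\mu_i\le\lambda/4}\mu_i\Big)\lesssim\frac{\lambda^{-1/b}\,\Gamma(\lambda)}{n_2}.$$
Finally, Lemma \ref{lem:calc} and Minkowski's inequality give $\E Y_2^2\lesssim1/(n_2\lambda^3)$. We apply Markov's inequality to $Y_1$, $X$ and $Y_2$ separately and obtain
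$$\|Q\hat w^\lambda\|_\psi^2\lesssim\frac{D(\lambda)}{n_2}+\frac{\phi(\lambda)^2\Gamma(\lambda)}{n_2\lambda^2}\cdot\frac{n_*(\lambda)}{n_2}\lesssim\frac{D(\lambda)}{n_2}\le\frac{L^2}K .$$
Adding the two terms, $\|\hat w^\lambda\|_\psi\le R+O\big((1+L)K^{-1/2}\big)$. Since $L\ge2R$, this is at most $L$ for a large $K$ that does not depend on $L$. \qed

\subsection{Proof of part (2) of Theorem \ref{thm:main}}
Let $\hat w$ be an $(\varepsilon,L)$-learner. Fix an orthonormal basis $(e_i)$, put $\Lambda=\max\{1,16/R^2\}$, and take $\lambda_0\le\mu_2/\Lambda$. In all the distributions below the noise is $N(0,\sigma^2)$ and independent of $x$. In both applications of Lemma \ref{lem:assouad}, $\mathcal S_\omega$ is the event that $\hat w$ succeeds for the distribution indexed by $\omega$.

\medskip\noindent
\textit{The number of labels.} This step is classical and does not use the constraint on $\hat w$. Let $x=\sum_i\xi_i\sqrt{\mu_i}\,e_i$ with independent uniform signs $\xi_i$. Let $k$ be the largest integer with $\mu_{2k}\ge\Lambda\lambda$, so that $k\asymp\lambda^{-1/b}$. For $\omega\in\{\pm1\}^{\{k+1,\dots,2k\}}$, put
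$$w_\omega=\delta\sum_{k<j\le2k}\omega_j\mu_j^{-1/2}e_j,\qquad\delta^2=5\varepsilon^2/k .$$
Then $\|w_\omega\|_\phi^2\le5/\Lambda\le R^2$. In Lemma \ref{lem:assouad} take $Z_{j,\omega}=\mu_j\ip{\hat w-w_\omega}{e_j}^2$, $B=\varepsilon^2$ and $d_j=2\delta^2$. Its conclusion is false, since $\sum_jd_j=10B$. Hence the divergence between neighbours, which equals $2n\delta^2/\sigma^2$, exceeds $1/8$. This gives $n\gtrsim k/\varepsilon^2\asymp n_*(\lambda)$.

\medskip\noindent
\textit{Reduction to one eigenvalue.} Put $N=n+m$. We will prove that
\begin{equation}\label{eq:oneeig}
NL^2\gtrsim\frac{\phi(u)^2\,\Gamma(u)}{u^2}\qquad\text{for every eigenvalue } u=\mu_l\ge\Lambda\lambda .
\end{equation}
This suffices. Given $t\in[\lambda,1]$, let $u$ be the smallest eigenvalue that is at least $\Lambda t$, or $\mu_1$ if there is none. Then $u\ge\Lambda\lambda$ and $u\asymp t$, so $\phi(u)\asymp\phi(t)$ and $\Gamma(u)\asymp\Gamma(t)$.

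Fix $u=\mu_l$ as in \eqref{eq:oneeig}, and now let $k$ be the least index with $\tau_k\le u$. Then $k>l$ and $\tau_k\gtrsim\tau_{k-1}>u$. For $M\ge k$, put
$$S_M=\sum_{j=k}^M\frac{\mu_j}{\psi(\mu_j)^2},\qquad J=\Big\{k\le j\le M:\ \psi(\mu_j)^{-2}\ge\frac{S_M}{2u}\Big\},\qquad S=\sum_{j\in J}\frac{\mu_j}{\psi(\mu_j)^2}.$$
The indices outside $J$ contribute at most $S_M/2$ to $S_M$. Thus
\begin{equation}\label{eq:J}
S\ge S_M/2,\qquad\sum_{j\in J}\mu_j\le u,\qquad\psi(\mu_j)^2\le2u/S\quad(j\in J).
\end{equation}
As $M\to\infty$, $S_M$ tends to $\Gamma(\tau_k)\gtrsim\Gamma(u)$, which may be infinite. So it is enough to show $NL^2\gtrsim\phi(u)^2S/u^2$ with a constant that does not depend on $M$.

\medskip\noindent
\textit{The distributions.} We concentrate all the variance along $e_l$ and $(e_j)_{j\in J}$ on an event of probability $q=24u\le1/2$. Let $J_0=\{l\}\cup J$ and $E=\spn\{e_i:i\in J_0\}$. Let $z$ be a centred Gaussian vector in $E$ with independent coordinates of variances $s_i\in[\mu_i/q,2\mu_i/q]$. Then $\sum_is_i\le1/6$, so $\|z\|\le1$ with probability at least $5/6$. The ratios
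$$\pi_i(s)=s_i^{-1}\,\E\big[z_i^2\ \big|\ \|z\|\le1\big]$$
lie in $[1/2,1]$. The upper bound holds because the conditional probability of $\|z\|\le1$ given $z_i$ is non-increasing in $z_i^2$. The lower bound follows from $\E[z_i^2;\|z\|>1]\le\E[z_i^2\|z\|^2]\le s_i/2$. Hence the continuous map $s\mapsto(\mu_i/(q\pi_i(s)))_{i\in J_0}$ sends the box of admissible $s$ into itself. We take $s$ to be a fixed point, which exists by Brouwer's theorem.

Let $x^0$ be distributed, with probability $q$, as $z$ conditioned on $\|z\|\le1$, and otherwise as $(1-q)^{-1/2}\sum_{i\notin J_0}\xi_i\sqrt{\mu_i}\,e_i$. Its law has compact support in the unit ball. By the choice of $s$ and the symmetry in each coordinate, its covariance is exactly $\sum_i\mu_i\,e_i\otimes e_i$.

Let $O_j(\theta)$ be the rotation of the plane $\spn\{e_l,e_j\}$ that sends $e_l$ to $\cos\theta\,e_l+\sin\theta\,e_j$, extended by the identity. For $\omega\in\{\pm1\}^J$, define
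$$U_\omega=\prod_{j\in J}O_j(\omega_j\theta_j),\qquad\theta_j=\sqrt{\alpha\mu_j},\qquad\alpha=\frac{c_0}{Nu^2},$$
where the indices in the product \emph{decrease from left to right}. The bound on the labels gives $Nu\ge n\lambda\gtrsim1$. So for a small constant $c_0$,
\begin{equation}\label{eq:angles}
\sum_{j\in J}\theta_j^2\le\alpha u\le1/4 .
\end{equation}
Let $\rho_\omega$ have the input $U_\omega x^0$ and the target $w_\omega=\beta U_\omega e_l$, where $\beta=R\phi(u)$. It satisfies Assumptions \ref{as:1} and \ref{as:2}, with eigenvectors $U_\omega e_i$.

\medskip\noindent
\textit{The divergence between neighbours.} Let two sign vectors differ only at $j$. Their rotations are $U_\pm=U'O_j(\pm\theta_j)U''$, where $U''$ acts only on the coordinates $i\in J_0$ with $i<j$. Let $W$ be the covariance matrix of these coordinates of $U''z$. The remaining coordinates of $U''z$ are independent of them and of each other. Both $s_j$ and the eigenvalues of $W$ lie in $[\mu_j/q,2u/q]$.

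The divergence between the laws of $U_+z$ and $U_-z$ equals that between the laws of $O_j(2\theta_j)U''z$ and $U''z$. These Gaussian laws have covariances with equal determinants. With $a=1-\cos2\theta_j$, the trace formula for their divergence gives
$$2\,\KL=a^2\,W_{ll}(W^{-1})_{ll}-2a+\sin^2(2\theta_j)\Big(s_j(W^{-1})_{ll}+\frac{W_{ll}}{s_j}-1\Big)\le3\cdot4\theta_j^2\cdot\frac{2u}{\mu_j}=24\,\alpha u .$$
Conditioning on the unit ball multiplies the divergence by at most $6/5$. Indeed, the two densities $f_\pm$ give the ball the same mass, and $f_+\log(f_+/f_-)-f_++f_-\ge0$. The other component of the mixture is not moved by $U_\pm$. By convexity, the divergence between the two input laws is therefore $O(q\alpha u)=O(\alpha u^2)$.

The difference of the two targets lies in $E$ and has norm at most $2\beta\theta_j$, and the covariance is at most $u$ on $E$. So a label adds at most $2u\beta^2\theta_j^2/\sigma^2=O(\alpha u^2)$ to the divergence. For the whole data the divergence is $O(N\alpha u^2)=O(c_0)$, and we choose $c_0$ so that it is at most $1/8$.

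\medskip\noindent
\textit{The separation.} Suppose, for a contradiction, that $L^2<\alpha\beta^2S/200$. Consider an outcome on which $\hat w$ succeeds for the distribution belonging to $U_+$, and put $v_i=\ip{\hat w}{U_+e_i}$. The accuracy of $\hat w$, its constraint, \eqref{eq:J} and \eqref{eq:angles} give
$$|v_l-\beta|\le\frac\varepsilon{\sqrt u}\le\frac\beta4,\qquad\sum_{i\in J}v_i^2\le\frac{2uL^2}S\le\frac{\beta^2}{400}.$$
The unit vector $U'e_l$ lies in $E$, and $\ip{U'e_l}{U_+e_l}=\prod_{i\in J,\,i\le j}\cos\theta_i\ge7/8$. Hence
$$\ip{\hat w}{U'e_l}\ge\frac78\cdot\frac{3\beta}4-\frac\beta{20}\ge\frac\beta2 .$$
Since $U''e_j=e_j$, we have $U_-e_j-U_+e_j=2\sin\theta_j\,U'e_l$. It follows that
$$\ip{\hat w}{U_+e_j}^2+\ip{\hat w}{U_-e_j}^2\ge\tfrac12\beta^2\sin^2\theta_j\ge\tfrac18\alpha\beta^2\mu_j .$$
Now apply Lemma \ref{lem:assouad} with
$$Z_{j,\omega}=\frac{\ip{\hat w}{U_\omega e_j}^2}{\psi(\mu_j)^2},\qquad B=L^2,\qquad d_j=\frac{\alpha\beta^2\mu_j}{8\,\psi(\mu_j)^2}.$$
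It gives $L^2\ge\alpha\beta^2S/64$, a contradiction. Therefore $L^2\ge\alpha\beta^2S/200$, that is, $NL^2\gtrsim\phi(u)^2S/u^2$. \qed

\subsection{The three regimes of proper learning}
Take $\psi=\phi$ and $m=0$, and fix $L\ge2R$. Let $n_{\rm prop}(\varepsilon)$ be the least $n$ for which an $(\varepsilon,L)$-learner exists. Let $n_{\rm free}(\varepsilon)$ be the least $n$ when the constraint $\hat w\in\Omega_{\phi,L}(T)$ is dropped. In this subsection constants may also depend on $L$. For small $\varepsilon=\sqrt\lambda\,\phi(\lambda)$ we have proved
\begin{equation}\label{eq:two}
n_{\rm free}(\varepsilon)\asymp n_*(\lambda),\qquad n_{\rm prop}(\varepsilon)\asymp n_*(\lambda)+D(\lambda).
\end{equation}
The first relation, which is the known rate, follows from \eqref{eq:stage1} and the bound on the number of labels.

\begin{corollary}\label{cor:three}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold with $\psi=\phi$, and let $\varepsilon\to0$.
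\begin{enumerate}
\item If $\sum_i\mu_i/\phi(\mu_i)^2=\infty$, then $n_{\rm prop}(\varepsilon)=\infty$. Otherwise $n_{\rm prop}(\varepsilon)=O(\varepsilon^{-4})$. In both cases $n_{\rm free}(\varepsilon)=O(\varepsilon^{-2-2/b})$.
\item We have $n_{\rm prop}\asymp n_{\rm free}$ if and only if
\begin{equation}\label{eq:free}
\phi(t)^4\,\Gamma(t)=O(t^{1-1/b})\qquad(t\to0).
\end{equation}
This holds whenever the series converges and $\log\phi(t)/\log t$ has a limit.
\item For every sequence $(\mu_i)$ as in Assumption \ref{as:1} there is an operator monotone index function $\phi$ such that the series converges and
$$\limsup_{\varepsilon\to0}\frac{\log n_{\rm prop}(\varepsilon)}{\log(1/\varepsilon)}=4 .$$
\end{enumerate}
\end{corollary}

\begin{proof}
(1) We have $\lambda\gtrsim\varepsilon^2$ and $n_*(\lambda)=\varepsilon^{-2}\lambda^{-1/b}$. If the series converges, then $D(\lambda)\lesssim\lambda^{-2}$, and otherwise $D(\lambda)=\infty$. Now use \eqref{eq:two}.

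(2) Condition \eqref{eq:free} says that $\phi(t)^2\Gamma(t)/t^2\lesssim n_*(t)$. As $n_*$ is decreasing, this is equivalent to $D\lesssim n_*$. Now let $\phi(t)=t^{r+o(1)}$. Convergence of the series forces $r\le r_*:=(b-1)/(2b)$, and then \eqref{eq:decay} gives $\Gamma(t)\le t^{1-r/r_*+o(1)}$. The exponent $4r+1-r/r_*$ is affine in $r$ and exceeds $1-1/b$ at both $r=0$ and $r=r_*$. So \eqref{eq:free} holds.

(3) Let $\delta_1=A_0=1$. Given $\delta_j$ and $A_{j-1}$, and a number $A_j$ to be chosen, put
$$\delta_{j+1}=2^{jb}A_j^{1-b},\quad t_j=\frac{\delta_j}{A_j},\quad s_j=\frac{\delta_{j+1}}{A_j}=\Big(\frac{2^j}{A_j}\Big)^b,\quad r_j=\sum_{\mu_i\le s_j}\mu_i,\quad u_j=\max\{t_j,r_j\}.$$
All five numbers tend to $0$ as $A_j\to\infty$. Choose $A_j\ge2A_{j-1}$ so large that $\delta_{j+1}\le\delta_j/2$ and $u_j^{1/j}\le2^{-j}\delta_j$. Define
$$\phi(t)^2=\sum_{j\ge1}\frac{\delta_jA_jt}{\delta_j+A_jt}.$$
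The sum converges uniformly, and its terms are operator monotone and concave. Hence $\phi$ is an operator monotone, doubling index function. The $j$-th term lies between $\frac12\min\{\delta_j,A_jt\}$ and $\min\{\delta_j,A_jt\}$.

On $[t_{j+1},t_j]$ the terms $j$ and $j+1$ give $\phi(t)^2\ge\frac12A_j(t+s_j)$. The eigenvalues in this interval therefore contribute at most $2\mathcal N(s_j)/A_j\lesssim2^{-j}$ to $\sum_i\mu_i/\phi(\mu_i)^2$, and the series converges.

For $t\le s_j$ we have $\phi(t)^2\le2A_js_j+2\delta_{j+1}=4\delta_{j+1}$. Also $r_j\asymp s_j^{1-1/b}=2^{-j}\delta_{j+1}$. By \eqref{eq:Gamma}, $\Gamma(u_j)\ge\Gamma(r_j)\ge r_j/(4\delta_{j+1})\gtrsim2^{-j}$. Since $u_j\ge t_j$, we also have $\phi(u_j)^2\ge\delta_j/2$. At $\lambda=u_j$ this gives
$$D(\lambda)\gtrsim u_j^{-2+1/j},\qquad\varepsilon^2\gtrsim u_j^{1+1/j}.$$
So the upper limit is at least $4$, and it is at most $4$ by (1).
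\end{proof}

\begin{remark}
Even when properness is free, the usual estimators need not be proper. Let $\phi(t)^2=t^{1-1/b}\log^2(1/t)$ near $0$, so that \eqref{eq:free} holds. Choose $\lambda$ by $n_*(\lambda)=n$, as in \cite{GS}. Then $n\lambda^2\asymp(\log n)^{-2}$. Let $w=g(\Tx)\,n^{-1}\sum_iy_ix_i$ be computed from all $n$ pairs, with a filter satisfying $g\ge c_1/\lambda$ on $(0,\lambda]$ for a constant $c_1>0$. Tikhonov regularization, its iterates and gradient flow are of this kind.

Take $x=\sum_i\xi_i\sqrt{\mu_i}\,e_i$ with uniform signs, and independent $N(0,\sigma^2)$ noise. Define $Q$ and $X$ as in the proof of part (1), with $\psi=\phi$ and $\Delta=\Tx-T$. Put $S=\sum_{\mu_i\le\lambda/4}\mu_i/\phi(\mu_i)^2\asymp1/\log n$. Here $\ip{\Delta e_i}{e_i}=0$, and $tg(t)^2\ge c_1^2\lambda^{-2}t(1-t/\lambda)$ for all $t\ge0$. Given the inputs, $\phi(T)^{-1}Qw$ is therefore a Gaussian vector whose covariance has the trace
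$$V=\frac{\sigma^2}n\sum_{\mu_i\le\lambda/4}\frac{\ip{\Tx g(\Tx)^2e_i}{e_i}}{\phi(\mu_i)^2}\ \ge\ \frac{c_1^2\sigma^2}{n\lambda^2}\Big(\frac34S-\frac{X^2}\lambda\Big).$$
Since $\E X^2/\lambda\le S/(n\lambda)=o(S)$, we have $V\gtrsim\log n$ with probability tending to one. Any Gaussian vector $Z$ with covariance trace $V$ satisfies $\E e^{-\|Z\|^2}\le(1+2V)^{-1/2}$. Hence $\|w\|_\phi\to\infty$ in probability.
\end{remark}

\begin{remark}
Part (1) of Theorem \ref{thm:main} applies to any Mercer kernel that is bounded by $1$ and has eigenvalues of order $i^{-b}$. One takes the kernel sections as inputs and the closure of the range of $T$ as $H$. Part (2) uses rotations of $H$, and we do not claim it for each fixed kernel. The factor $2$ in $L\ge2R$ can be replaced by any number greater than $1$, at the cost of the constant $C$. We have not treated $L=R$, and we have not optimized the dependence on $\eta$.
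\end{remark}

\subsection{Smooth estimators lie in the span of the inputs}
The next result uses none of Assumptions \ref{as:1}--\ref{as:3}. For an orthogonal operator $U$ on $H$, let $\rho^U$ be the law of $(Ux,y)$. Its covariance is $UTU^*$ and its target is $Uw_H$, so the eigenvalues, the noise and all source conditions of the target are unchanged. We write $\mathcal R(\cdot)$ for the range of an operator.

\begin{theorem}\label{thm:span}
Let $\rho$ be any distribution with $\E\|x\|^2\le1$, let $\psi$ be any index function, and let $\delta>0$. For each $n$, let $\hat w_n$ be an estimator based on $n$ pairs. Then there is an orthogonal operator $U$ with $\|U-I\|\le\delta$ such that, for data drawn from $\rho^U$, almost surely and for all $n$,
$$\hat w_n\in\mathcal R\big(\psi(UTU^*)\big)\quad\Longrightarrow\quad\hat w_n\in\spn\{x_1,\dots,x_n\}.$$
\end{theorem}

\begin{proof}
The subspace $V=\mathcal R(\psi(T))$ is a countable union of compact sets, and so is its sum with any finite dimensional subspace. By Baire's theorem such a sum has dense complement. Starting from $H_0=\{0\}$, we can therefore choose $f_d\notin V+H_{d-1}$ within $1/d$ of the $d$-th term of a dense sequence, and put $H_d=\spn\{f_1,\dots,f_d\}$. The subspace $H_\infty=\bigcup_dH_d$ is dense, and $H_\infty\cap V=\{0\}$.

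Let $G_d$ be the compact group of orthogonal operators that fix $H_d^\perp$ pointwise, so that $G_d\subset G_{d+1}$. Let $O_1,O_2,\dots$ be independent, where $O_d$ has the Haar distribution on $G_d$ conditioned on $\|O_d-I\|\le\delta2^{-d}$. The products $O_d\cdots O_1$ converge in norm to a random orthogonal $U$ with $\|U-I\|\le\delta$. For each $d$ we can write $U=U_d\,(O_d\cdots O_1)$, where the second factor is independent of $U_d$ and has a density on $G_d$. Hence the law of $U$ is absolutely continuous with respect to the law $\nu_d$ obtained by replacing the second factor with a Haar element of $G_d$. The law $\nu_d$ is invariant under right multiplication by $G_d$.

Fix pairs $(x_i,y_i)_{i\le n}$. Put $E=\spn\{x_1,\dots,x_n\}$ and
$$h(U)=U^*\,\hat w_n\big((Ux_i,y_i)_{i\le n}\big).$$
Let $d\ge n+2$, so that $H_d\cap E^\perp$ has dimension at least $2$. The orthogonal group of this subspace is a subgroup of $G_d$ that fixes every $x_i$. So $h(UO)=O^*h(U)$ for all $O$ in this subgroup. Suppose that a vector $h$ is not orthogonal to $H_d\cap E^\perp$, and let $O$ be Haar distributed on the subgroup. Then $O^*h$ is uniform on a sphere of positive dimension inside $h+H_d$. This affine space contains at most one point of $V$, so $O^*h\notin V$ almost surely. By invariance, the event
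$$h(U)\in V\quad\text{and}\quad h(U)\not\perp H_d\cap E^\perp$$
is null for $\nu_d$, and hence for the law of $U$.

Taking all $d$, we see that almost surely $h(U)\in V$ implies $h(U)\perp H_\infty\cap E^\perp$. In that case the functional $\ip{h(U)}\cdot$ on $H_\infty$ vanishes on the common kernel of the functionals $\ip{x_i}\cdot$, so it is a linear combination of them. By density, $h(U)\in E$.

Finally, draw the pairs from $\rho$ and apply Fubini's theorem for each $n$. Since $\mathcal R(\psi(UTU^*))=UV$, almost every $U$ has the required property.
\end{proof}

\begin{corollary}
In Theorem \ref{thm:span}, let $x=\sum_i\xi_i\sqrt{\mu_i}\,e_i$, where $\mu_i>0$ and the $\xi_i$ are i.i.d.\ with mean $0$ and variance $1$. If $\sum_i\mu_i/\psi(\mu_i)^2=\infty$, then, under $\rho^U$, almost surely no $\hat w_n$ is a non-zero element of $\mathcal R(\psi(UTU^*))$. This holds even if there is no noise and the target is an eigenvector of the covariance.
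\end{corollary}

\begin{proof}
By rotating back, it suffices to show that under $\rho$ almost surely $\|\sum_kc_kx_k\|_\psi=\infty$ for all non-zero $c\in\R^n$. Put $a_i=\mu_i/\psi(\mu_i)^2$, and let $\Xi_i\in\R^n$ collect the coefficients $\xi_i$ of the $n$ inputs. The squared norm in question is $\sum_ia_i\ip c{\Xi_i}^2$. If a ball $B\subset\R^n$ contains $\Xi_1$ with probability $q>0$, then
$$\E\exp\Big(-\sum_{i:\ \Xi_i\in B}a_i\Big)=\prod_i\big(1-q(1-e^{-a_i})\big)=0 .$$
So almost surely $\sum_{i:\,\Xi_i\in B}a_i=\infty$ for all such balls with rational centre and radius. The support of $\Xi_1$ spans $\R^n$. Hence, for every $c\ne0$, the function $|\ip c\cdot|$ is bounded away from zero on one of these balls.
\end{proof}

\subsection{Auxiliary lemmas}
It remains to prove the four lemmas used above. In the first three, Assumption \ref{as:1} holds. Where a sample occurs, $\mathbf x$ consists of $N$ independent inputs, $\Delta=\Tx-T$, and $0<\lambda\le1$.

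\begin{lemma}\label{lem:event}
With probability at least $1-4\mathcal N(\lambda)/(N\lambda)$, for all $h\in H$,
$$\|(I-F_0(\Tx))h\|_{(\lambda)}\le2\sqrt\lambda\,\|(I-F_0(\Tx))h\|,\qquad\|g_\lambda(\Tx)h\|_{(\lambda)}\le6\,\|(T+\lambda I)^{-1/2}h\| .$$
\end{lemma}

\begin{proof}
The expected squared Hilbert--Schmidt norm of $(T+\lambda I)^{-1/2}\Delta(T+\lambda I)^{-1/2}$ is at most $N^{-1}\E\|(T+\lambda I)^{-1/2}x\|^4\le\mathcal N(\lambda)/(N\lambda)$. With the stated probability this operator has norm at most $1/2$, and then $T+\lambda I\le2(\Tx+\lambda I)$. Now use that $1-F_0$ is supported in $[0,\lambda]$ and that $(t+\lambda)g_\lambda(t)\le3$.
\end{proof}

\begin{lemma}\label{lem:calc}
For every fixed $v\in H$ and every integer $p\ge0$,
$$\big(\E\|(F_p(\Tx)-F_p(T))v\|^2\big)^{1/2}\lesssim(p+1)^2\,2^p\,\frac{\|v\|}{\sqrt{N\lambda}} .$$
\end{lemma}

\begin{proof}
The function $s\mapsto\chi(1/s-1)$ equals $1$ on $(0,1/2]$ and $0$ on $[2/3,1]$. Extend it to a smooth function $\chi_0$ on $\R$ with support in $[-1,2/3]$, and put $f_p(s)=(s/(1-s))^p\chi_0(s)$. Then $F_p(t)=f_p(\lambda/(t+\lambda))$. Since $|s/(1-s)|\le2$ on the support, $\|f_p\|_{C^2}\lesssim(p+1)^22^p$. Write $f_p(s)=\int e^{\mathrm i\xi s}\hat f_p(\xi)\,d\xi$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\int|\xi\hat f_p(\xi)|\,d\xi\lesssim(p+1)^22^p$.

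Let $G=\lambda(T+\lambda I)^{-1}$ and $G_{\mathbf x}=\lambda(\Tx+\lambda I)^{-1}$, so that $G_{\mathbf x}-G=-\lambda^{-1}G_{\mathbf x}\Delta G$ and $\|G_{\mathbf x}\|\le1$. In the complexification of $H$,
$$e^{\mathrm i\xi G_{\mathbf x}}-e^{\mathrm i\xi G}=\mathrm i\xi\int_0^1e^{\mathrm i(1-a)\xi G_{\mathbf x}}(G_{\mathbf x}-G)e^{\mathrm ia\xi G}\,da .$$
Consequently,
$$\|(F_p(\Tx)-F_p(T))v\|\le\frac1\lambda\int|\xi\hat f_p(\xi)|\int_0^1\|\Delta Ge^{\mathrm ia\xi G}v\|\,da\,d\xi .$$
For a fixed vector $h$ we have $\E\|\Delta h\|^2\le\|T^{1/2}h\|^2/N$, and $\|T^{1/2}G\|\le\sqrt\lambda$. Minkowski's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:mixed}
If $\Gamma$ is finite, then $\E\big[\|x\|_\psi^2\ip xh^2\big]\le2\ip{\Gamma(T)h}h$ for all $h\in H$.
\end{lemma}

\begin{proof}
Let $Q_s$ project onto the $e_i$ with $\psi(\mu_i)^{-2}>s$. Then $\|x\|_\psi^2=\int_0^\infty\|Q_sx\|^2\,ds$ and $\E\|Q_sx\|^2=\tau(s)$. For fixed $s$, write $h=h'+h''$, where $h'$ is the part of $h$ along the eigenvalues $\mu_i\le\tau(s)$. Since $\|x\|\le1$,
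$$\E\big[\|Q_sx\|^2\ip xh^2\big]\le2\,\E\ip x{h'}^2+2\tau(s)\|h''\|^2=2\sum_i\min\{\mu_i,\tau(s)\}\ip h{e_i}^2 .$$
Integrate over $s$.
\end{proof}

The last lemma is a version in probability of Assouad's lemma \cite{Ts}.

\begin{lemma}\label{lem:assouad}
Let $J$ be finite, and let $B\ge0$ and $d_j\ge0$, $j\in J$, be numbers. For $\omega\in\{\pm1\}^J$, let $P_\omega$ be probability measures on a common space, let $\mathcal S_\omega$ be events with $P_\omega(\mathcal S_\omega)\ge3/4$, and let $Z_{j,\omega}\ge0$ be random variables with $\sum_jZ_{j,\omega}\le B$ on $\mathcal S_\omega$. Suppose that, whenever $\omega'$ arises from $\omega$ by changing $\omega_j$ from $+1$ to $-1$,
$$\KL(P_\omega,P_{\omega'})\le1/8,\qquad Z_{j,\omega}+Z_{j,\omega'}\ge d_j\quad\text{on }\mathcal S_\omega\cap\mathcal S_{\omega'} .$$
Then $\sum_jd_j\le8B$.
\end{lemma}

\begin{proof}
By Pinsker's inequality, the measure $\min\{P_\omega,P_{\omega'}\}$ has total mass at least $3/4$. So it gives $\mathcal S_\omega\cap\mathcal S_{\omega'}$ mass at least $1/4$, and
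$$\E_\omega[Z_{j,\omega};\mathcal S_\omega]+\E_{\omega'}[Z_{j,\omega'};\mathcal S_{\omega'}]\ge d_j/4 .$$
The average of $\E_\omega[Z_{j,\omega};\mathcal S_\omega]$ over all $\omega$ is therefore at least $d_j/8$. Sum over $j$.
\end{proof}

\end{document}
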